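# Conditional Moments and the Critical Truncation Limit of Carleman Linearization under Gaussian Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Truncated Carleman linearization approximates the moments of a discrete-time stochastic polynomial system by a finite linear system. Under additive Gaussian noise of size $\sigma$, the true moments can diverge for every $\sigma>0$. We ask what the truncated system computes in that case. For small $\sigma$, truncation limits up to $c/\sigma^2$, and initial states near an exponentially stable equilibrium at the origin, it follows for all time the moments conditioned on not having left a neighborhood of the origin. The error is exponentially small in the truncation limit. For nonlinear systems of any dimension with nonnegative coefficients and a stable primitive linear part, we show that stability is lost at the limit $(\nu_c+o(1))/\sigma^2$, where $\nu_c$ is the value of a deterministic optimal control problem. When these systems start at the origin, we also find the exact exponential order of the error in even moments at the limit $\nu/\sigma^2$. This holds for all $0<\nu<\nu_c$ with at most one exception, provided the conditioning region is large enough. For scalar quadratic systems with a stable linear part, we give the critical constant in closed form.

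## 1. Introduction

Probabilistic safety checks often rest on predicted means and covariances, and the most common disturbance model is additive Gaussian noise. For polynomial dynamics of degree $d$, Pruekprasert et al. (2020) make such predictions with a *truncated system*. They write down the linear equations that link all moments and delete the moments of degree above a limit $N$. They prove that the $j$th moment at time $t$ is exact when $jd^t\le N$. This suggests taking $N$ as large as one can afford.

Gaussian noise puts that advice in doubt. Consider
$$x(t+1)=x(t)^2+\sigma w(t),\qquad x(0)=0,$$
with independent standard normal $w(t)$. For small $\sigma$, a typical trajectory stays near zero for a very long time. Yet rare escapes make the second moment grow doubly exponentially. An exact computation of the moments then says little about typical behavior, and a bounded approximation must have unbounded error. In this paper, we ask what the truncated system computes in this situation, and how far its limit can be raised.

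We first show that truncation acts as conditioning. Suppose that two balls are invariant in an $L^N$ sense and that the initial state lies in the smaller one. Then the truncated system follows, for all time, the moments of the trajectories that have not left that ball (Theorem 2). The bound is explicit, and it allows any dimension, any signs and multiplicative noise. For small Gaussian noise near an exponentially stable equilibrium, it applies up to $N=c/\sigma^2$ (Proposition 3).

We then locate the end of this regime. In the example above, the first unstable truncation limit is $(e/8+o(1))/\sigma^2$. Our main result, Theorem 5, treats nonlinear systems with nonnegative coefficients and a stable primitive linear part, started at the origin. It identifies the critical value of $N\sigma^2$ as the least ratio between the energy of a disturbance and the damping needed to survive it. Below this value, a second variational quantity $S$ gives the exponent of the error, under the conditions stated in the theorem. The function $S$ is strictly concave and never exceeds the energy needed to leave the basin of attraction.

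The error bounds of Pruekprasert et al. (2020, 2024) compare the truncated system with the true moments, so they cannot describe this behavior. For deterministic continuous-time systems, error bounds were given by Forets and Pouly (2017) and Liu et al. (2021). The closest result is due to Wu and Li (2026). They prove geometric convergence, uniform in time, for deterministic maps whose scalar majorant has two invariant radii. Theorem 2 uses a stochastic version of their condition. Miyamoto (2026) applies Carleman linearization to equations driven by Gaussian noise, controlling the state with high probability on a finite horizon. To our knowledge, neither the critical limit nor the error exponent has been determined before.

Several ideas come from other settings. Nåsell (2003) related moment closure to quasi-stationary distributions for a birth–death model. Cvitanović et al. (1999) used monomial matrices to compute weak-noise expansions, whose high orders were studied by Søndergaard et al. (2000). The link between high orders of a series and least-action paths is familiar from Lipatov (1977). Our exit estimate is the usual argument of Freidlin and Wentzell (2012); see Kifer (1990) for discrete time.

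Section 2 sets up the problem, and Section 3 treats conditional moments. Section 4 determines the critical limit and the error exponent. Section 5 gives examples, and Section 6 concludes.

**Notations.** We write $x^{[k]}$ for the $k$th Kronecker power, and $\|\cdot\|$ for the Euclidean norm and its induced matrix norm. Inequalities between vectors or matrices are entrywise, as is the absolute value $\operatorname{abs}(x)$. The vector of ones is $\mathbf 1$. For a multi-index $m$, $|m|$ is the sum of its entries. The $t$th iterate of $f$ is $f^t$. The letters $c,C$ denote positive constants, independent of $\sigma$ and of time, that may change from line to line.

## 2. Truncated Carleman Linearization with Unbounded Noise

In this section, we recall the truncated system and show that the true moments may diverge.

### 2.1 The Truncated System

Consider
$$x(t+1)=\sum_{i=0}^{d}F_i(t)x^{[i]}(t),\qquad x(t)\in\mathbb R^n. \tag{1}$$
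The tuples $(F_0(t),\dots,F_d(t))$ are independent and identically distributed, and independent of $x(0)$. Put
$$E_{j,k}=\mathbb E\sum_{i_1+\dots+i_j=k}F_{i_1}(t)\otimes\dots\otimes F_{i_j}(t).$$
Then $\mathbb E[x^{[j]}(t+1)]=\sum_kE_{j,k}\mathbb E[x^{[k]}(t)]$. The truncated system with limit $N$ is
$$\tilde x_j(t+1)=\sum_{k=0}^{N}E_{j,k}\tilde x_k(t),\qquad \tilde x_j(0)=\mathbb E[x^{[j]}(0)],\qquad 1\le j\le N, \tag{2}$$
with $\tilde x_0=1$. We call it *stable* if $E_N=[E_{j,k}]_{1\le j,k\le N}$ has spectral radius less than one.

Our main case is
$$x(t+1)=f(x(t))+\sigma w(t),\qquad f(x)=\sum_{i=1}^dF_ix^{[i]}, \tag{3}$$
where $f$ is deterministic of degree $d\ge2$, and the $w(t)$ are independent standard Gaussian vectors. Let $N_c(\sigma)$ be the least $N$ for which (2) is not stable.

For a scalar standard normal $w$ and an integer $k\ge1$, Stirling's bounds give
$$\max_{v\ge0}v^ke^{-v^2/2\sigma^2}=(\sigma^2k/e)^{k/2}\le\mathbb E|\sigma w|^k\le2(\sigma^2k/e)^{k/2}. \tag{4}$$

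### 2.2 Divergence of the True Moments

**Proposition 1.** *For (3) with $n=1$ and any $\sigma>0$, the moment $\mathbb E[x(t)^2]$ grows at least doubly exponentially.*

*Proof.* Choose $R\ge2$ such that $|f(x)|\ge2|x|^{3/2}$ for $|x|\ge R$. With positive probability, $|x(1)|\ge R$ and $\sigma|w(t)|\le R^{(3/2)^t}$ for all $t\ge1$. On this event, induction gives $|x(t+1)|\ge R^{(3/2)^t}$. ∎

We therefore use a different reference. Given a bounded safe region $K$, let $\tau$ be the first time at which $x(t)\notin K$, and put
$$\mu_j(t)=\mathbb E[x^{[j]}(t)\mid\tau>t],\qquad e_j=\sup_{t\ge0}\|\mu_j(t)-\tilde x_j(t)\|.$$

## 3. Approximation of Conditional Moments

In this section, we bound $e_j$ for the general system (1) and then specialize to Gaussian noise.

### 3.1 An Error Bound for All Times

Define the random majorant $h(s)=\sum_{i=0}^d\|F_i(0)\|s^i$.

**Theorem 2.** *Let $0<r<R$ and $0<\theta<1$. Suppose that*
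$$\big(\mathbb E[h(s)^N]\big)^{1/N}\le\theta s\qquad\text{for }s=r\text{ and }s=R. \tag{5}$$
*Then $E_N$ has spectral radius at most $\theta$. If $K=\{\|x\|\le r\}$ and $x(0)\in K$ almost surely, then*
$$e_j\le R^j\,\frac{2\theta^N+(r/R)^{N+1}}{1-\theta},\qquad1\le j\le N.$$

*Proof.* The norm is multiplicative over Kronecker products. By Jensen's inequality, for $1\le j\le N$,
$$\sum_k\|E_{j,k}\|R^k\le\mathbb E[h(R)^j]\le\theta R^j. \tag{6}$$
Hence $E_N$ has norm at most $\theta$ for the vector norm $\max_j\|z_j\|/R^j$.

Let $q=\mathbb P(\tau=t+1\mid\tau>t)$. Markov's inequality gives $q\le\mathbb P(h(r)>r)\le\theta^N$. Conditioning on $\tau>t$, we have
$$\sum_kE_{j,k}\mu_k(t)=(1-q)\mu_j(t+1)+\mathbb E[x^{[j]}(t+1)1_{\tau=t+1}\mid\tau>t].$$
The last term has norm at most
$$\mathbb E[h(r)^j1_{h(r)>r}]\le r^j\,\mathbb E[(h(r)/r)^N]\le r^j\theta^N.$$
Since $\|\mu_k(t)\|\le r^k$, the terms with $k>N$ have total norm at most $R^j(r/R)^{N+1}$, by (6).

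Thus $\mu$ satisfies (2) up to a forcing term of size at most $2\theta^N+(r/R)^{N+1}$ in the vector norm above. The initial values agree, so summing a geometric series proves the bound. ∎

### 3.2 Gaussian Noise

For (3), suppose that $\|F_1\|<1$, and define
$$g(s)=\sum_{i=1}^d\|F_i\|s^i,\qquad\beta(v)=\min_{s>0}\frac{g(s)+v}{s},\qquad\nu_g=\min_{v>0:\ \beta(v)>1}\frac{v^2}{2\log\beta(v)}. \tag{7}$$
The constant $\nu_g$ is positive and finite, because $\beta(0+)<1$ and $\beta(v)$ tends to infinity at most linearly.

**Proposition 3.**

*(a) Let $0<\nu<\nu_g$. There are $r,R,\theta$ such that (5) holds for all small $\sigma$ and all $N\le\nu/\sigma^2$.*

*(b) If $n=1$ and $f(x)=\pm g(\pm x)$ for some choice of the two signs, then $\sigma^2N_c(\sigma)\to\nu_g$ as $\sigma\to0$.*

*Proof.* Put
$$\psi(s,v)=\log\frac{g(s)+v}{s}-\frac{v^2}{2\nu}.$$
For each $s$, this function has a unique maximizer $v(s)>0$, which is smooth in $s$. The maximum tends to infinity as $s\to0$ or $s\to\infty$, so it has a minimizer $s_*$. Put $v_*=v(s_*)$. Then $\partial_s\psi(s_*,v_*)=0$. Since $\psi$ is convex in $\log s$, the point $(s_*,v_*)$ is a saddle point. Its value is
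$$\psi_*=\max_{v>0}\big(\log\beta(v)-v^2/2\nu\big),$$
which is negative for $\nu<\nu_g$ and positive for $\nu>\nu_g$.

(a) For $N=\lfloor\nu/\sigma^2\rfloor$, Laplace's method gives
$$s^{-1}\big(\mathbb E(g(s)+\sigma\|w\|)^N\big)^{1/N}\longrightarrow\exp\max_v\psi(s,v).$$
Take $r<R$ close to $s_*$. Smaller $N$ are covered by Jensen's inequality.

(b) Let $\nu>\nu_g$. Let $\pi_0,\dots,\pi_d$ be the proportions of the terms $v_*,|F_1|s_*,\dots,|F_d|s_*^d$ in their sum. Stationarity in $s$ says that $\sum_i i\pi_i=1$. For $i\ge1$, round $\pi_i\nu/\sigma^2$ down to an even integer $k_i$, and put $k_0=\sum_{i\ge1}(i-1)k_i$. Then $k_0$ is even, $k_0=\pi_0\nu/\sigma^2-O(1)$, and
$$k:=\sum_ik_i=\sum_iik_i\le\nu/\sigma^2.$$

By the symmetry of $w$, $|E_{k,k}|$ is the coefficient of $x^k$ in $\mathbb E(g(x)+\sigma w)^k$. All terms of this expansion are nonnegative. Keeping one of them and using (4), we get
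$$|E_{k,k}|\ge\binom{k}{k_0,\dots,k_d}v_*^{k_0}e^{-v_*^2/2\sigma^2}\prod_{i\ge1}|F_i|^{k_i}=e^{(\nu\psi_*+o(1))/\sigma^2}.$$
This exceeds $2k$ for small $\sigma$. Since $E_{k,k}=\operatorname{tr}E_k-\operatorname{tr}E_{k-1}$, one of these two matrices is unstable. Together with (a) and Theorem 2, this proves (b). ∎

Part (a) extends to every $F_1$ of spectral radius less than one. Change coordinates by an invertible $B$ with $\|BF_1B^{-1}\|<1$ and $\|B\|\le1$. This replaces $E_N$ by a similar matrix, and the new noise has norm at most $\sigma\|w\|$.

## 4. The Critical Limit and the Error Exponent

In dimension greater than one, the norms in (7) lose information. In this section, we find the exact constants for the following class.

**Assumption 4.** In (3), all $F_i$ have nonnegative entries, and $x(0)=0$. The matrix $F_1$ has spectral radius less than one and is primitive, that is, some power of it has only positive entries.

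### 4.1 The Damped System

Let $\mathcal B=\{x\ge0:f^t(x)\to0\}$. An *input* is a finite sequence $v=(v_1,\dots,v_T)$ of nonnegative vectors, of any length. Its energy is $I(v)=\frac12\sum_t\|v_t\|^2$. For $u\in\mathbb R^T$, consider the damped system
$$y_0=0,\qquad y_t=e^{-u_t}\big(f(y_{t-1})+v_t\big). \tag{8}$$
Call $u$ *feasible* for $v$ if $y_T\in\mathcal B$. Define
$$U(v)=\inf\Big\{\sum_tu_t:\ u\text{ feasible},\ u\ge0\Big\}.$$
For $1\le l\le T$, define $U_l(v)\in[-\infty,U(v)]$ in the same way, except that $u_l$ may be negative. Finally, put
$$V=\inf_{v:\ 0\text{ not feasible}}I(v),\qquad\nu_c=\inf_{U(v)>0}\frac{I(v)}{U(v)},\qquad S(\nu)=\inf_{v,l}\big(I(v)-\nu U_l(v)\big). \tag{9}$$
Thus $V$ is the energy needed to leave $\mathcal B$. As safe regions, we use
$$K=\{x\in\mathbb R^n:\operatorname{abs}(x)\in\lambda\mathcal B\},\qquad0<\lambda<1.$$

**Theorem 5.** *Under Assumption 4, we have $0<\nu_c<\infty$. On $(0,\nu_c)$, the function $S$ is strictly concave and satisfies $0<S\le V<\infty$. The following hold as $\sigma\to0$.*

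*(a) We have $\sigma^2N_c(\sigma)\to\nu_c$. If $\nu>\nu_c$ and $\sigma$ is small, then $\tilde x_2(t)$ is unbounded for every $N\ge\nu/\sigma^2$.*

*(b) If $0<\nu<\nu_c$ and $N=\lfloor\nu/\sigma^2\rfloor$, then for each fixed $j\ge1$,*
$$\limsup\sigma^2\log e_j\le-\min\{S(\nu),\lambda^2V\}.$$

*(c) Suppose in addition that $j$ is even, that $\nu$ does not maximize $S$ on $(0,\nu_c)$, and that $\lambda^2V>S(\nu)$. Then*
$$\lim\sigma^2\log e_j=-S(\nu).$$

Part (c) excludes at most one $\nu$. For every other $\nu$ we have $S(\nu)<V$, so the last condition holds for all $\lambda$ close to one.

### 4.2 Properties of the Damped System

On nonnegative vectors, $f$ is increasing, and $f(sx)\le sf(x)$ for $0\le s\le1$. Hence $\mathcal B$ contains every nonnegative vector lying below one of its points. Also, multiplying an input by $s\ge1$ multiplies its trajectory by at least $s$.

Scaling down the Perron vector of $F_1$ gives a positive vector $\xi$ and constants $\varepsilon>0$ and $\theta\in(0,1)$ with $f(\xi)+\varepsilon\mathbf 1\le\theta\xi$. Then $\xi\in\mathcal B$, and
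$$y_t\le\xi\text{ for all }t,\quad\text{if }v_t\le\varepsilon\mathbf 1\text{ and }u_t\ge\log\theta\text{ for all }t. \tag{10}$$

Choose $p$ such that $F_1^p$ is positive, and put $L=2p+1$ and $G=f^L$. Every component of $G$ contains all the monomials $x_i$ and $x_i^d$. Large vectors therefore escape to infinity, and $\mathcal B\subset[0,R]^n$ for some $R\ge1$.

The nonnegative vectors $z\notin\mathcal B$ are bounded away from zero. At such points, the nonlinear terms make up at least a fixed fraction $\kappa>0$ of each component of $G(z)$. So for $s\ge1$,
$$G(sz)\ge\big((1-\kappa)s+\kappa s^2\big)G(z)\ge s^{1+\kappa}G(z).$$
Since $G(z)\notin\mathcal B$, we can iterate this inequality. It gives
$$\log\big(G^\ell(e^\Delta z)\big)_1\ge\Delta(1+\kappa)^\ell-C\qquad(\Delta\ge0,\ \ell\ge1). \tag{11}$$

**Lemma 6.** *The constants $V$ and $\nu_c$ are positive and finite. We have $0<S(\nu)\le V$ for $0<\nu<\nu_c$, and $S(\nu)<0$ for $\nu>\nu_c$.*

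*Proof.* Both constants are finite because $\mathcal B$ is bounded, and $V>0$ by (10). Given $v$, take $u_t=0$ if $\|v_t\|\le\varepsilon$, and $u_t=\log(1+\|v_t\|/\min_i\xi_i)$ otherwise. This keeps $y_t\le\xi$. Hence $U(v)\le CI(v)$ and $\nu_c>0$.

Let $\nu<\nu_c$. Since $U_l\le U\le I/\nu_c$, we have $I-\nu U_l\ge(1-\nu/\nu_c)I$. If $I<\varepsilon^2/2$, then (10) gives $U_l\le\log\theta<0$. These two bounds show that $S(\nu)>0$.

The remaining assertions follow from the claim that $\max_lU_l(v)=U(v)$ whenever $0$ is not feasible for $v$. The feasible set is convex, since each component of $f^t(y_T)$ is log-convex in $u$ or identically zero. Suppose that the claim fails. For each $l$, choose a feasible $u^{(l)}$ with sum less than $U(v)$, whose entries other than the $l$th are nonnegative.

The matrix with these columns has nonnegative off-diagonal entries. By Perron–Frobenius, it has a probability vector $\pi$ as an eigenvector, with a real eigenvalue $a$. Then $a\pi=\sum_l\pi_lu^{(l)}$ is feasible and has sum $a<U(v)$. If $a\ge0$, this contradicts the definition of $U(v)$. If $a<0$, then $0$ is feasible by monotonicity, again a contradiction. ∎

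### 4.3 Expansion over Paths

Fix a monomial $x^\alpha$ of degree $j\ge1$ and a horizon $T$. Expanding (8) gives a finite sum
$$y_T^\alpha=\sum_\gamma c_\gamma\,e^{-\sum_tk_tu_t}\,v^m,\qquad c_\gamma>0. \tag{12}$$
Here $\gamma=(k,m)$ consists of integers $k_1,\dots,k_T$ and multi-indices $m_1,\dots,m_T$. We call $\gamma$ a *path*, $|m|$ its *order*, and $J=\max_tk_t$ its *height*. With $k_0=0$, we have
$$k_T=j,\qquad|m_t|\le k_t,\qquad k_t-|m_t|\le k_{t-1}\le dk_t.$$
In particular, $J\le|m|$.

The integer $k_t$ is the degree of the moment used at time $t$ in (2). Therefore an entry of $\tilde x_j(T)$ corresponding to $x^\alpha$ equals
$$\tilde x_\alpha(T)=\sum_{\gamma:\ J\le N}c_\gamma\,\sigma^{|m|}\,\mathbb E[w^m], \tag{13}$$
where $w=(w(0),\dots,w(T-1))$. All terms are nonnegative. In view of (4), define for $z>0$
$$W_\gamma(z)=R^{-j}c_\gamma\max_{v\ge0}v^me^{-I(v)/z},\qquad\Phi_\gamma(z)=-z\log W_\gamma(z).$$
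The maximum is attained at $v_{t,i}^2=zm_{t,i}$. Thus $W_\gamma(z)$ is proportional to $z^{|m|/2}$, and for a constant $A_\gamma$,
$$\Phi_\gamma(z)=A_\gamma z-\tfrac12|m|\,z\log z. \tag{14}$$
In particular, $\Phi_\gamma$ is concave.

**Lemma 7.** *For every path, every $\nu>0$ and every $0<V'<V$,*
$$\Phi_\gamma(\nu/J)\ge S(\nu),\qquad\Phi_\gamma(2V'/|m|)\ge V', \tag{15}$$
$$W_\gamma(z)\le\prod_t\theta^{k_t}(zk_t/\varepsilon^2)^{|m_t|/2}. \tag{16}$$

*Proof.* If $u$ is feasible for $v$, then (12) gives
$$R^{-j}c_\gamma v^m\le e^{\sum_tk_tu_t}. \tag{17}$$
Choose $l$ with $k_l=J$. If $u_t\ge0$ for $t\ne l$, the right side is at most $e^{J\sum_tu_t}$. So the left side is at most $e^{JU_l(v)}$, which proves the first inequality.

For $z=2V'/|m|$, the maximizing input has energy $V'<V$. Then $u=0$ is feasible, and (17) proves the second inequality.

For (16), use (17) with $v_t=\varepsilon\mathbf 1$ and $u_t=\log\theta$, and note that $m_{t,i}\le k_t$. ∎

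Next, we bound a sum over paths by its largest term, uniformly in the horizon.

**Lemma 8.** *Fix $q,\eta\in(0,1)$ and $A>0$. The following holds for all small $\sigma$, uniformly in $T$ and $\alpha$. If every path in a set $\Gamma$ satisfies $J\le A/\sigma^2$ and $W_\gamma(\sigma^2)\le q^{|m|}$, then*
$$\sum_{\gamma\in\Gamma}c_\gamma\sigma^{|m|}\,\mathbb E|w^m|\le R^j\max_{\gamma\in\Gamma}W_\gamma(\sigma^2)^{1-\eta}.$$

*Proof.* Choose $a\in(0,1)$ so small that $q^{1-a}(A/\varepsilon^2)^{a/2}\le1$. Take the geometric mean of the bound $q^{|m|}$ and the bound (16), with weights $1-a$ and $a$. For some $b>0$, this gives
$$W_\gamma(\sigma^2)^\eta\le\prod_te^{-bk_t}(\sigma^2k_t/A)^{b|m_t|}.$$
Read a path backward in time. Give a step from $k_t=k$ the weight $e^{-bk}$ if $m_t=0$, and the weight $2^ne^{-bk}(\sigma^2k/A)^b$ otherwise. By (4), it suffices to show that the products of these weights sum to at most one.

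Let $\chi(k)=\zeta^{\min(k,k_*)}$, with $0<\zeta<1$. For $k\ge1$, sum the quantities
$$\text{weight}\times\chi(k')/\chi(k)$$
over all steps from $k$ to any $k'$.

Steps with $m_t=0$ have $k\le k'\le dk$. They contribute at most $dke^{-bk}$ if $k\ge k_*$, and at most $e^{-bk}(1+dk\zeta)$ otherwise. Choose $k_*$ large and then $\zeta$ small, so that both are at most $e^{-b/2}$.

There are at most $(k+1)^n(dk+1)$ other steps. Their contribution is $O(\sigma^{2b})$, uniformly in $k$. So the total is at most one for small $\sigma$. From $k=0$ there is only the trivial step, of weight one. Induction on $T$ now bounds the total weight of all paths by $\chi(j)/\chi(0)\le1$. ∎

The first inequality in (15) is asymptotically attained.

**Lemma 9.** *Let $\nu>0$, let $S'>S(\nu)$, and let $j\ge2$ be even. For all small $\sigma$, the monomial $x_1^j$ has a path with horizon $O(\log(1/\sigma))$ and all entries of $m$ even, such that*
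$$\nu/\sigma^2-O(1)\le J\le\nu/\sigma^2,\qquad W_\gamma(\sigma^2)\ge e^{-S'/\sigma^2}.$$

*Proof.* Choose an input $v$ of length $T_0$, a time $l$ and $\eta>0$ such that
$$I(v)-\nu(U_l-4\eta)<S',\qquad U_l=U_l(v).$$
Since $U_l$ is finite, $v_t\ne0$ for some $t\le l$. Extend $v$ by zeros to length $T=T_0+\ell L$. Put $h=(1+\kappa)^\ell/2$ and $p(u)=(y_T)_1$.

*Step 1: a penalized problem.* We claim that, for large $\ell$,
$$\log p(u)+h\Sigma\ge h(U_l-3\eta),\qquad\Sigma=\sum_tu_t, \tag{18}$$
whenever $u_t\ge0$ for $t\ne l$.

Propagate the nonzero $v_t$ above through the linear part alone. By primitivity, this gives $\log p(u)\ge-\Sigma-CT$. Since $T=O(\log h)$, (18) follows when $\Sigma\ge U_l-2\eta$.

Otherwise, write $\Sigma=U_l-2\Delta$ with $\Delta>0$, and put
$$z=\exp\Big(-\Delta-\sum_{t>T_0}u_t\Big)y_{T_0}.$$
This is the state at time $T_0$ under a damping with sum $\Sigma+\Delta<U_l$, so $z\notin\mathcal B$. The inequality $f(sx)\le sf(x)$ gives $y_T\ge G^\ell(e^\Delta z)$. By (11), $\log p(u)\ge2h\Delta-C$, and (18) follows again.

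*Step 2: duality.* Write $p(u)=\sum_\gamma b_\gamma e^{-k\cdot u}$, keeping the paths with $b_\gamma=c_\gamma v^m>0$. For a probability vector $\pi$ on these paths, let
$$H(\pi)=\sum_\gamma\pi_\gamma\log(b_\gamma/\pi_\gamma),$$
and let $\bar k$ be the mean of $k$ under $\pi$. Then $\log p(u)=\max_\pi(H(\pi)-\bar k\cdot u)$.

The function $H(\pi)+\sum_t(h-\bar k_t)u_t$ is affine in $u$, and continuous and concave in $\pi$, which ranges over a compact simplex. The minimax theorem (Sion, 1958) thus allows us to exchange the maximum over $\pi$ with the infimum over $u$. By (18), some $\pi$ satisfies
$$\bar k_t\le h\text{ for all }t,\qquad\bar k_l=h,\qquad H(\pi)\ge h(U_l-3\eta).$$

*Step 3: rounding.* Choose even integers $a_\gamma\ge0$ with $0\le\pi_\gamma\nu/(h\sigma^2)-a_\gamma=O(1)$, and with sum $a\equiv j\pmod{2(d-1)}$. By the multinomial theorem, $x_1^a$ has the path $\gamma^*=\sum_\gamma a_\gamma\gamma$. It has the required height, and its noise exponents $m^*$ are even. Stirling's formula gives
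$$\log\big(c_{\gamma^*}v^{m^*}\big)\ge\nu(U_l-3\eta)/\sigma^2-O(\log(1/\sigma)).$$

It remains to connect $x_1^j$ to $x_1^a$. The first component of $G$ contains $x_1$ and $x_1^d$. So $L$ noise-free steps, read backward, lead from $x_1^i$ to $x_1^{i'}$ whenever $i\le i'\le di$ and $i'\equiv i\pmod{d-1}$. They do so with a coefficient at least $c_0^i$, where $c_0\in(0,1)$ depends only on $f$.

Use the successive degrees $j,jd,jd^2,\dots,a$. This takes $O(\log a)$ steps, stays at degrees at most $a$, and has coefficient at least $c_0^{2a}$. If $\ell$ was fixed large enough, then $c_0^{2a}\ge e^{-\nu\eta/\sigma^2}$. Appending these steps to $\gamma^*$ gives the required path. ∎

### 4.4 Comparison with Conditional Moments

The sum (13) is cut according to height. We compare it with the sum cut according to order. Fix $0<V'<\lambda^2V$, and put
$$M=\lfloor2V'/\sigma^2\rfloor,\qquad P_\alpha(T)=\sum_{\gamma:\ |m|\le M}c_\gamma\sigma^{|m|}\mathbb E[w^m].$$
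By (15), these paths satisfy $W_\gamma(\sigma^2)\le W_\gamma(2V'/|m|)\le e^{-|m|/2}$. They also have $J\le M$, so Lemma 8 applies to them. Let $\mu_\alpha(t)=\mathbb E[x(t)^\alpha\mid\tau>t]$.

**Lemma 10.** *For fixed $\alpha$, we have $\sup_t|\mu_\alpha(t)-P_\alpha(t)|\le e^{-(V'-o(1))/\sigma^2}$.*

*Proof. Step 1: exit probabilities.* Choose $V''>V'$ and $\delta>0$ with $V''+n\delta^2/2<\lambda^2V$.

The closure of $\lambda\mathcal B$ lies in $\mathcal B$, and $\operatorname{abs}f(x)\le f(\operatorname{abs}x)$. So $K$ has compact closure inside the basin of the origin. A fixed number of iterations brings $K$ into a ball on which $f$ is a contraction in a suitable norm. Consequently, there are $T_1$ and $\varepsilon_1>0$ with the following property. If all disturbances in a block of $T_1$ steps have norm at most $\varepsilon_1$, then the block maps $K$ into $[-\delta,\delta]^n$ and is $\frac12$-Lipschitz on $K$. Call such a block *quiet*.

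Let $T_2=\ell T_1$, with $\ell\varepsilon_1^2/2>V''$. Suppose that $\tau=t$, and that the last $\min(t,T_2)$ disturbances have energy at most $V''$. This window contains time zero or a quiet block, so the trajectory visits $[-\delta,\delta]^n$ during it.

From that visit on, $\operatorname{abs}(x)$ is dominated by an undamped trajectory of (8), whose input is $\delta\mathbf 1$ followed by the absolute values of the disturbances. This input has energy less than $\lambda^2V$. Dividing it by $\lambda$ shows that $\operatorname{abs}x(t)\in\lambda\mathcal B$, a contradiction.

The window therefore has energy greater than $V''$ whenever $\tau=t$. Chernoff's bound for a chi-squared variable gives, for all $\sigma>0$,
$$\mathbb P(\tau=t)\le p\,\mathbb P(\tau>t-T_2),\qquad p=Ce^{-V'/\sigma^2}. \tag{19}$$
The same bound holds when $w$ is replaced by $\operatorname{abs}(w)$. For small $\sigma$ we have $(1-2p)^{T_2}\ge\frac12$, so induction on $t$ gives
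$$\mathbb P(\tau=t\mid\tau\ge t)\le2p. \tag{20}$$

*Step 2: times $t\le T:=\lceil\sigma^{-3}\rceil$.* Let $Z$ be the supremum of the $z$ for which the trajectory driven by $z\sigma\operatorname{abs}(w)$ stays in $K$ up to time $t$. By (19),
$$\mathbb P(Z<z)\le Ct\,e^{-V'/(z\sigma)^2}.$$
Integrating this bound gives
$$\mathbb E[Z^{-M}]\le Ct\,\Gamma(M/2+1)(\sigma^2/V')^{M/2}\le e^{-(V'-o(1))/\sigma^2}.$$

Write $x(t)^\alpha=\sum_iY_i$, where $Y_i$ is homogeneous of degree $i$ in $w$. Since all coefficients are nonnegative, $\sum_i|Y_i|Z^i\le R^j$. If $Z>1$, then $\tau>t$ and $\sum_{i>M}|Y_i|\le R^jZ^{-M}$. If $Z\le1$, then both $\sum_{i\le M}|Y_i|$ and $|x(t)^\alpha|1_{\tau>t}$ are at most $R^jZ^{-M}$. Hence
$$\big|\mathbb E[x(t)^\alpha1_{\tau>t}]-P_\alpha(t)\big|\le2R^j\,\mathbb E[Z^{-M}].$$
Since $\mathbb P(\tau\le t)\le pT$, the lemma holds for these times.

*Step 3: times $t>T$.* The difference $P_\alpha(t)-P_\alpha(T)$ is a sum over paths with at least $T$ nonzero degrees. By (16), they satisfy $W_\gamma(\sigma^2)\le\theta^TC^M$. Lemma 8 bounds their sum by $e^{-c/\sigma^3}$.

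Now run two copies of (3) for $T$ steps with the same noise. Start one at zero, and the other with the law of $x(t-T)$ given $\tau>t-T$. By (20), both stay in $K$ except with probability at most $4pT$.

While both stay in $K$, a quiet block multiplies their distance by at most $\frac12$, and any other block multiplies it by at most $C$. The blocks are independent, and each is quiet with probability $1-o(1)$. The expectation of the final distance, restricted to the event that both stay in $K$, is thus at most
$$C\big(\tfrac12+o(1)\big)^{\lfloor T/T_1\rfloor}\le e^{-c/\sigma^3}.$$
It follows that $|\mu_\alpha(t)-\mu_\alpha(T)|\le CpT+Ce^{-c/\sigma^3}$. Step 2 at time $T$ completes the proof. ∎

### 4.5 Proof of Theorem 5

The bounds on $\nu_c$, $V$ and $S$ are in Lemma 6. By Lemmas 7 and 9, and because $W_\gamma$ is increasing,
$$S(\nu)=\inf_\gamma\Phi_\gamma(\nu/J).$$
Since $|m|\ge J$, (14) shows that each function $\Phi_\gamma(\nu/J)+\frac12\nu\log\nu$ is concave. So $S(\nu)+\frac12\nu\log\nu$ is concave, and $S$ is strictly concave on $(0,\nu_c)$.

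*Stability.* Let $\nu<\nu'<\nu_c$ and $N\le\nu/\sigma^2$. Since $S(\nu')>0$, (15) gives $W_\gamma(\nu'/J)\le1$. Thus every path of height at most $N$ satisfies
$$W_\gamma(\sigma^2)\le(\nu/\nu')^{|m|/2}, \tag{21}$$
and Lemma 8 applies to these paths.

Replace $w$ by $\operatorname{abs}(w)$. The resulting truncated system has a matrix $\bar E_N\ge E_N\ge0$ and a constant term $b$ whose entries are all positive. By Lemma 8, its state $\sum_{t<T}\bar E_N^tb$ is bounded in $T$. Hence $\bar E_N^tb\to0$. It follows that $\bar E_N$, and therefore $E_N$, has spectral radius less than one.

*Instability.* Let $\nu_c<\nu'<\nu$ and $N\ge\nu/\sigma^2$. Since $S(\nu')<0$, Lemma 9 gives a path for $x_1^{2d-2}$ with height at most $\nu'/\sigma^2$ and horizon $T=O(\log(1/\sigma))$. By (4), its term in (13) is at least $e^{c/\sigma^2}$.

Now allow an arbitrary initial state. In $L$ backward steps, $x_1^2$ produces the monomial $x_1^2\cdot x_1^{2d-2}$. Let the second factor follow the path. Let the first follow the linear part, which returns it to $x_1^2$ with coefficient $((F_1^T)_{11})^2\ge\sigma^C$. All degrees stay below $N$.

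The diagonal entry of $E_N^{T+L}$ belonging to $x_1^2$ is therefore at least $c\sigma^Ce^{c/\sigma^2}>1$. Since $E_N\ge0$, it is unstable. The corresponding entry of $\tilde x_2(1)$ is $\sigma^2>0$, so $\tilde x_2(t)$ is unbounded. This proves (a).

*Upper bound on the error.* Let $N=\lfloor\nu/\sigma^2\rfloor$. The sums $\tilde x_\alpha(t)$ and $P_\alpha(t)$ differ in two families of paths:

- those with $J\le N$ and $|m|>M$;
- those with $J>N$ and $|m|\le M$.

In both families, $\sigma^2$ lies between $\nu/J$ and $2V'/|m|$. By (15) and the concavity of $\Phi_\gamma$,
$$\Phi_\gamma(\sigma^2)\ge\min\{S(\nu),V'\}.$$
Lemma 8 applies to the first family by (21), and to the second as noted in Section 4.4. Uniformly in $t$, it gives
$$|\tilde x_\alpha(t)-P_\alpha(t)|\le2R^j\exp\big(-(1-\eta)\min\{S(\nu),V'\}/\sigma^2\big).$$
Combine this with Lemma 10 and take the limit superior in $\sigma$. Letting $\eta\to0$ and $V'\to\lambda^2V$ proves (b).

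*Lower bound on the error.* Choose $\nu'\in(0,\nu_c)$ with $S(\nu')>S(\nu)$. By continuity of $S$, every $\nu''$ strictly between $\nu$ and $\nu'$, and close enough to $\nu$, satisfies
$$S(\nu'')<\min\{S(\nu'),\lambda^2V\}.$$
The path that Lemma 9 provides for $\nu''$ is counted at exactly one of the limits $\lfloor\nu/\sigma^2\rfloor$ and $\lfloor\nu'/\sigma^2\rfloor$. The sums (13) are nested and have nonnegative terms. At the horizon of this path, the two approximations for $x_1^j$ thus differ by at least $e^{-(S(\nu'')+o(1))/\sigma^2}$.

By (b), the error at the second limit is exponentially smaller than this difference. So the error at the first limit satisfies $\liminf\sigma^2\log e_j\ge-S(\nu'')$. Letting $\nu''\to\nu$ proves (c). ∎

## 5. Examples

In this section, we evaluate the constants for two families of systems.

### 5.1 Scalar Quadratic Systems

Let $f(x)=ax+bx^2$, with $|a|<1$ and $b\ne0$. Whatever the signs of $a$ and $b$, the map $f$ has the form required in Proposition 3(b). Here $\beta(v)=|a|+2\sqrt{|b|v}$, and therefore
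$$\lim_{\sigma\to0}\sigma^2N_c(\sigma)=\min_{\beta>1}\frac{(\beta-|a|)^4}{32\,b^2\log\beta}. \tag{22}$$
For $a=0$, the minimum is attained at $\beta=e^{1/4}$ and equals $e/(8b^2)$.

### 5.2 Logistic Map with Additive Noise

Consider
$$x(t+1)=\tfrac12x(t)(1-x(t))+\sigma w(t).$$
The rate $\frac12$ is the mean rate in the logistic example of Pruekprasert et al. (2020). The constant in (22) is about $0.16$.

For a bound at a fixed noise level, take $\sigma=0.005$ and $N=50$. By (4), the $L^{50}$ norm of $\sigma w$ is less than $0.022$. Minkowski's inequality then gives (5) with $r=0.1$, $R=0.4$ and $\theta=0.77$. For any initial law on $[-0.1,0.1]$, Theorem 2 shows that the truncated mean stays within $10^{-5}$ of the conditional mean at all times. The true second moment nevertheless diverges, by Proposition 1.

## 6. Conclusion

Near an exponentially stable equilibrium with small Gaussian noise, the truncated Carleman system computes moments conditioned on staying safe, as long as its limit is at most a suitable multiple of $\sigma^{-2}$. For scalar quadratic systems with a stable linear part, and under Assumption 4, we have found the exact multiple at which stability is lost. Under Assumption 4, we have also found the error exponent below that point, with the exceptions listed in Theorem 5(c).

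For coefficients of general sign, we have only the sufficient condition of Proposition 3(a). Paths can then cancel, and our lower bounds do not apply. We also leave open for which systems $\sup S=V$, that is, when the best error exponent equals the escape energy.
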